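\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dn}{\Delta_n^{\circ}}
\newcommand{\vm}{v_{\min}}

\begin{document}
\title{An Elementary Proof of the Local Entropy ISS Inequality for
Balanced Tensor-Coupled Flows on Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the local input-to-state stability (ISS)
theorem of Zhang, Yang, Jiang and Cui for conservative dynamics on hypergraphs.
The theorem assumes that relative entropy is dissipated quadratically on a
compact neighborhood of the equilibrium in the open simplex. It bounds the
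entropy of trajectories that stay there under tensor perturbations and zero-sum
inputs. We derive it by applying $\log s\le s-1$ to one coordinate at a time,
with no Hessian, Taylor expansion or limiting argument. All constants are
explicit, and the tensor perturbation need not be small. Under tensor detailed
balance and connectivity of the support graph, we also verify the dissipation
hypothesis on every compact subset of the open simplex, and we prove global
asymptotic stability in the open simplex without LaSalle's principle.
\end{abstract}

\section{Introduction}
In many networks, the exchange between two nodes is regulated by a whole group
of nodes. Hypergraphs record these groups, and tensors record the strength of
their influence~\cite{bick}. When the exchanged quantity is conserved, the
state moves on a simplex, and relative entropy is a natural measure of its
distance from equilibrium.

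Entropy methods for such flows are classical. Every convex divergence from the
stationary law is nonincreasing along a Markov chain~\cite{morimoto,gorban}.
For reaction networks, relative entropy was used to establish input-to-state
stability (ISS)~\cite{sontag} in~\cite{chavessontag,chaves}, and recently for
wider classes of networks in~\cite{jiang}. For a single detailed-balanced
tensor, convergence is obtained from LaSalle's principle
in~\cite[Thm.~2]{cui}.

The closest work is that of Zhang, Yang, Jiang and Cui~\cite{zhang}, who allow
tensors of several orders. Their main theorem~\cite[Thm.~1]{zhang} is a local
ISS inequality for the entropy under perturbations of the tensors and additive
inputs. Its proof, the only one we know of, rests on a second-order analysis of
the entropy. The Hessian is used to bound the gradient, the ratio of entropy to
squared distance is examined at the equilibrium, and the constants are extracted
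by compactness. This paper shows that the second-order analysis can be omitted.
The contributions are as follows.

\textit{1) An elementary proof of the local ISS theorem:}
All conclusions of~\cite[Thm.~1]{zhang} are derived, under its dissipation
hypothesis, from $\log s\le s-1$ and one completed square. The constants are
explicit, and the tensor perturbation may have any size as long as the
trajectory stays in the given compact set. The complete proof consists of
Lemma~\ref{lem:log}, the observation~\eqref{eq:fbound}, and the lines following
Theorem~\ref{thm:iss}.

\textit{2) A direct proof of nominal stability:}
Under tensor detailed balance and connectivity, two uses of one summation
identity show that every trajectory in the open simplex converges
exponentially, with a rate bound that depends on its initial state. This
recovers~\cite[Lemmas~2--4]{zhang} without an invariance principle.

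The ingredients are known. The entropy bounds in Lemma~\ref{lem:log} are the
classical comparisons with the Hellinger and $\chi^2$ distances~\cite{gibbs}.
Splitting off a perturbation by linearity in the rate constants appears
in~\cite[Lemma~3.4]{jiang}. Absorbing it and integrating is the standard ISS
argument~\cite{sontag}, also followed in~\cite{zhang}. What we add is the
shorter route through these tools. Each is proved where it is needed.

Section~II fixes notation and proves the logarithmic bounds. Section~III
describes the model and its nominal stability. Section~IV proves the ISS
theorem, Section~V gives two examples, and Section~VI concludes.

\section{Preliminaries and Notations}

\subsection{Basic notation}
Let $n\ge2$ and $[n]=\{1,\dots,n\}$. We write $\mathbf e_i$ for the standard
basis vectors of $\mathbb R^n$, $\one$ for their sum, and $\|\cdot\|$ for the
Euclidean norm of a vector. The state space is the open simplex
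\[
\Dn=\{x\in\mathbb R^n_{>0}\mid \one^\top x=1\},
\]
and neighborhoods are taken relative to it. For a fixed $v\in\Dn$, put
$\vm=\min_i v_i$ and define the relative entropy
\[
V(x)=\sum_{i}x_i\log\frac{x_i}{v_i}.
\]
Since $\partial V/\partial x_i=1+\log(x_i/v_i)$,
\begin{equation}\label{eq:grad}
\nabla V(x)^\top d=\sum_i d_i\log\frac{x_i}{v_i}
\qquad\text{if }\one^\top d=0.
\end{equation}

\subsection{Logarithmic bounds}
Applying $\log s\le s-1$ to $s$ and to $1/s$ gives
\begin{equation}\label{eq:basic}
1-1/s\le\log s\le s-1,\qquad s>0.
\end{equation}

\begin{lemma}[Logarithm and entropy bounds]\label{lem:log}
For all $\alpha,\beta>0$ and all $x\in\Dn$,
\begin{gather}
\frac{|\alpha-\beta|}{\max(\alpha,\beta)}
\le\Big|\log\frac{\alpha}{\beta}\Big|
\le\frac{|\alpha-\beta|}{\min(\alpha,\beta)},\label{eq:log}\\
\frac14\|x-v\|^2\le V(x)\le\frac1{\vm}\|x-v\|^2.\label{eq:equiv}
\end{gather}
\end{lemma}

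\begin{IEEEproof}
In~\eqref{eq:basic}, the choice $s=\max(\alpha,\beta)/\min(\alpha,\beta)$
gives~\eqref{eq:log}. As $\sum_i x_i=\sum_i v_i$, the choices $s=x_i/v_i$ and
$s=\sqrt{x_i/v_i}$ give
\begin{align*}
V(x)&\le\sum_i \frac{x_i(x_i-v_i)}{v_i}=\sum_i\frac{(x_i-v_i)^2}{v_i},\\
V(x)&\ge2\sum_i\big(x_i-\sqrt{x_iv_i}\big)
=\sum_i\big(\sqrt{x_i}-\sqrt{v_i}\big)^2.
\end{align*}
These imply~\eqref{eq:equiv}, because $\sqrt{x_i}+\sqrt{v_i}\le2$.
\end{IEEEproof}

\section{Tensor-Coupled Dynamics and Nominal Stability}

\subsection{Model formulation}
The model is that of~\cite{zhang}. A hypergraph is encoded by nonnegative
tensors $\A=\{a^{(r)}_{ikI}\}$, indexed by an order $r\in[R]$, distinct nodes
$i,k\in[n]$, and a multi-index $I\in[n]^{r-1}$. Absent hyperedges have
coefficient zero. With $x_I=\prod_{j\in I}x_j$, which is $1$ for $r=1$, the
rates and the dynamics are
\begin{align}
Q_{k\to i}(x)&=\sum_{r,I}a^{(r)}_{ikI}\,x_I,\notag\\
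\dot x_i=f_i(x;\A)&=\sum_{k\ne i}
\big(Q_{k\to i}(x)x_k-Q_{i\to k}(x)x_i\big).\label{eq:dyn}
\end{align}
In vector form,
\[
f(x;\A)=\sum_{r,i,k,I}a^{(r)}_{ikI}\,x_kx_I\,(\mathbf e_i-\mathbf e_k).
\]
Thus $f$ is linear in $\A$. Let $\|\mathcal B\|$ be the sum of the absolute
values of the entries of a real tensor collection $\mathcal B$. Since
$0<x_kx_I\le1$ on $\Dn$,
\begin{equation}\label{eq:fbound}
\one^\top f(x;\mathcal B)=0,\qquad
\|f(x;\mathcal B)\|\le\sqrt2\,\|\mathcal B\|.
\end{equation}
Theorem~\ref{thm:iss} uses nothing else from this section.

\subsection{Entropy dissipation and global stability}

\begin{assumption}[Tensor generalized detailed balance]\label{ass:db}
The vector $v\in\Dn$ satisfies $v_ka^{(r)}_{ikI}=v_ia^{(r)}_{kiI}$ for all
$r,i,k,I$.
\end{assumption}

\begin{assumption}[Connectivity]\label{ass:conn}
The support graph $([n],\mathcal E)$ is connected, where
$\{i,k\}\in\mathcal E$ if $a^{(r)}_{ikI}>0$ for some $r,I$.
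\end{assumption}

Put $y_i=x_i/v_i$ and $\gamma_{ik}=v_kQ_{k\to i}(x)\ge0$.
Assumption~\ref{ass:db} gives $\gamma_{ik}=\gamma_{ki}$ and
$f_i=\sum_{k\ne i}\gamma_{ik}(y_k-y_i)$. In particular, $f(v;\A)=0$. Pairing
the terms $(i,k)$ and $(k,i)$ gives, for every $h\in\mathbb R^n$,
\begin{equation}\label{eq:sum}
h^\top f(x;\A)=-\sum_{\{i,k\}\in\mathcal E}\gamma_{ik}(y_i-y_k)(h_i-h_k).
\end{equation}
Define also
\[
\lambda=\min_{\one^\top z=0,\ \|z\|=1}\
\sum_{\{i,k\}\in\mathcal E}\Big(\frac{z_i}{v_i}-\frac{z_k}{v_k}\Big)^2.
\]
Under Assumption~\ref{ass:conn} the sum vanishes only for multiples of $v$, so
$\lambda>0$. The next statement localizes~\cite[Prop.~3]{zhang} and follows its
argument, with~\eqref{eq:log} in place of the logarithmic-mean inequality.

\begin{proposition}[Quadratic dissipation]\label{prop:diss}
Let Assumptions~\ref{ass:db} and~\ref{ass:conn} hold. Suppose that
$Q_{k\to i}\ge q>0$ on a set $\Omega\subseteq\Dn$ whenever
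$\{i,k\}\in\mathcal E$. Then, with $c=q\vm^2\lambda$,
\begin{equation}\label{eq:diss}
\nabla V(x)^\top f(x;\A)\le-c\|x-v\|^2,\qquad x\in\Omega.
\end{equation}
Such a $q$ exists for every compact $\Omega\subset\Dn$.
\end{proposition}

\begin{IEEEproof}
By~\eqref{eq:grad}, the left side is~\eqref{eq:sum} with $h_i=\log y_i$. On each
edge, $\gamma_{ik}\ge q\vm$. Since all $y_i\le1/\vm$, \eqref{eq:log} gives
\[
(y_i-y_k)(\log y_i-\log y_k)\ge\vm(y_i-y_k)^2.
\]
For $z=x-v$ we have $y_i-y_k=z_i/v_i-z_k/v_k$, so summing over the edges
gives~\eqref{eq:diss}. Each edge rate is continuous and positive on $\Dn$, which
proves the last claim.
\end{IEEEproof}

To keep trajectories away from the boundary we use
$U(x)=-\sum_i v_i\log x_i$. Up to an additive constant, this is the relative
Burg entropy, a known Lyapunov function for Markov chains~\cite{gorban}.

\begin{proposition}[Global asymptotic stability]\label{prop:gas}
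Let Assumptions~\ref{ass:db} and~\ref{ass:conn} hold. Every solution
of~\eqref{eq:dyn} with $x(0)\in\Dn$ stays in $\Dn$ for all $t\ge0$, and for some
$\kappa>0$ depending on $x(0)$,
\begin{equation}\label{eq:gas}
\|x(t)-v\|^2\le\frac4{\vm}\,e^{-\kappa t}\,\|x(0)-v\|^2.
\end{equation}
Hence $v$ is the only equilibrium in $\Dn$ and is globally asymptotically stable
there. Moreover, $V$ is a strict Lyapunov function.
\end{proposition}

\begin{IEEEproof}
Along the maximal solution in $\Dn$, \eqref{eq:sum} with $h_i=-1/y_i$ gives
\[
\dot U=-\sum_{\{i,k\}\in\mathcal E}\gamma_{ik}\frac{(y_i-y_k)^2}{y_iy_k}\le0.
\]
Each term $-v_i\log x_i$ is nonnegative, so $x_i(t)\ge e^{-U(x(0))/\vm}$. The
solution therefore stays in a compact subset of $\Dn$ and exists for all
$t\ge0$. On that subset, \eqref{eq:diss} and~\eqref{eq:equiv} give
$\dot V\le-c\vm V$, which is negative for $x\ne v$. Integrating and
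using~\eqref{eq:equiv} again gives~\eqref{eq:gas} with $\kappa=c\vm$.
\end{IEEEproof}

\begin{remark}[Connectivity costs no generality]
In~\cite{zhang}, the role of Assumption~\ref{ass:conn} is played by the
requirement that $v$ be the only solution in $\Dn$ of the flux equalities
$Q_{k\to i}(x)x_k=Q_{i\to k}(x)x_i$. Under Assumption~\ref{ass:db} the two
conditions are equivalent. Indeed, the equalities say that $y_i=y_k$ on every
edge, which forces $x=v$ on a connected graph. On a disconnected graph,
rescaling $v$ on one component and renormalizing produces other solutions.
\end{remark}

\section{Robustness to Perturbations: Local ISS Bounds}

\subsection{Perturbed dynamics}
Consider
\begin{equation}\label{eq:pert}
\dot x=f(x;\A+\Delta\A)+w(t),\qquad \one^\top w(t)=0,
\end{equation}
where $\Delta\A$ has arbitrary real entries and $w$ is measurable and locally
bounded. Here $\dot V$ denotes the inner product of $\nabla V(x)$ with the right
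side of~\eqref{eq:pert}. Along a solution in $\Dn$, the function $V(x(t))$ is
locally absolutely continuous, with derivative $\dot V$ almost everywhere.

\subsection{Local input-to-state stability}

\begin{theorem}[Local ISS inequality]\label{thm:iss}
Let $v\in\Omega\subset\Dn$, and let $\mu>0$ be a lower bound for all coordinates
of all points of $\Omega$. Suppose that the nominal system
satisfies~\eqref{eq:diss} on $\Omega$ for some $c>0$, and set
\[
C_1=\frac{2}{c\mu^2},\qquad C_2=\frac1{c\mu^2},\qquad \eta=\frac{c\vm}2.
\]
Then, for the system~\eqref{eq:pert} and all $x\in\Omega$,
\begin{equation}\label{eq:issdiff}
\dot V\le-\frac c2\|x-v\|^2+C_1\|\Delta\A\|^2+C_2\|w(t)\|^2.
\end{equation}
Every solution that stays in $\Omega$ during $[0,t]$ satisfies
\begin{equation}\label{eq:issint}
\begin{split}
V(x(t))\le{}& e^{-\eta t}V(x(0))+\frac{C_1}{\eta}\|\Delta\A\|^2\\
&+\frac{C_2}{\eta}\sup_{0\le s\le t}\|w(s)\|^2.
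\end{split}
\end{equation}
Finally, $m\|x-v\|^2\le V(x)\le M\|x-v\|^2$ with $m=1/4$ and $M=1/\vm$.
\end{theorem}

\begin{IEEEproof}
The last claim is~\eqref{eq:equiv}. By linearity, \eqref{eq:pert} reads
$\dot x=f(x;\A)+d$ with $d=f(x;\Delta\A)+w$. By~\eqref{eq:fbound},
$\one^\top d=0$ and $\|d\|^2\le4\|\Delta\A\|^2+2\|w\|^2$. In each coordinate,
\eqref{eq:log} and a completed square give
\[
d_i\log\frac{x_i}{v_i}\le\frac{|d_i|\,|x_i-v_i|}{\mu}
\le\frac c2(x_i-v_i)^2+\frac{d_i^2}{2c\mu^2}.
\]
Sum over $i$, use~\eqref{eq:grad}, and add~\eqref{eq:diss} to
get~\eqref{eq:issdiff}. Since $\frac c2\|x-v\|^2\ge\eta V$
by~\eqref{eq:equiv}, for almost every $s\in[0,t]$,
\[
\frac{\mathrm d}{\mathrm ds}\big(e^{\eta s}V(x(s))\big)
\le e^{\eta s}\big(C_1\|\Delta\A\|^2+C_2\|w(s)\|^2\big).
\]
Integrating over $[0,t]$ gives~\eqref{eq:issint}.
\end{IEEEproof}

\begin{remark}[Relation to the original statement]
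Every compact neighborhood of $v$ in $\Dn$ admits a bound $\mu$, so
Theorem~\ref{thm:iss} contains~\cite[Thm.~1]{zhang}, with the same coefficient
$c/2$. The choice of tensor norm affects only $C_1$. For the Frobenius norm,
multiply $C_1$ by the number of tensor entries. Two hypotheses of the original
statement, Assumption~\ref{ass:db} and smallness of $\Delta\A$, were not used.
\end{remark}

For small data, the requirement that the trajectory stay in $\Omega$ holds
automatically.

\begin{corollary}[Local ISS of the state]
Let $\Omega\subset\Dn$ be a compact neighborhood of $v$ on
which~\eqref{eq:diss} holds for some $c>0$. Under Assumptions~\ref{ass:db}
and~\ref{ass:conn}, any compact neighborhood qualifies. If $\|x(0)-v\|$,
$\|\Delta\A\|$ and $\sup_{s\ge0}\|w(s)\|$ are small enough, then the solution
of~\eqref{eq:pert} from $x(0)\in\Dn$ stays in $\Omega$ for all $t\ge0$, and
\begin{align*}
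\|x(t)-v\|^2\le{}&\frac4{\vm}e^{-\eta t}\|x(0)-v\|^2
+\frac{4C_1}{\eta}\|\Delta\A\|^2\\
&+\frac{4C_2}{\eta}\sup_{0\le s\le t}\|w(s)\|^2.
\end{align*}
\end{corollary}

\begin{IEEEproof}
The claim under Assumptions~\ref{ass:db} and~\ref{ass:conn} is
Proposition~\ref{prop:diss}. Choose $\rho>0$ such that $\Omega$ contains
$B=\{x\mid\one^\top x=1,\ \|x-v\|\le\rho\}$. Take the data so small that the
right side of the estimate is less than $\rho^2$ for all $t\ge0$; in particular,
$\|x(0)-v\|<\rho$. By~\eqref{eq:issint} and~\eqref{eq:equiv}, the estimate holds
as long as the solution stays in $B$. There is thus no first time at which
$\|x(t)-v\|=\rho$. The solution remains in the compact set $B$ and exists for
all $t\ge0$.
\end{IEEEproof}

\subsection{Discussion}

\paragraph{Steps that are removed}
The proof in~\cite{zhang} obtains a Lipschitz constant for $\nabla V$ from the
Hessian. It obtains $m$ and $M$ from the behavior of $V(x)/\|x-v\|^2$ at $v$
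together with compactness, and it takes a further Lipschitz constant for $f$. It
then treats the two disturbances separately by the Cauchy--Schwarz and Young
inequalities. Above, the analysis of $V$ is reduced to three substitutions
in~\eqref{eq:basic}, and both disturbances are absorbed in a single scalar line.
As a result, $m$ and $M$ are valid on the whole open simplex, and $\eta$ depends
on $\Omega$ only through $c$.

\paragraph{Repairs that are avoided}
The second-order argument of~\cite{zhang} needs two small corrections. It uses
$\nabla V(v)=0$, whereas $\nabla V(v)=\one$, so the gradient must first be
projected. It also extends $V(x)/\|x-v\|^2$ continuously to $v$, which is not
possible in general. For $v=(\frac12,\frac14,\frac14)$, the limits along
$(1,-1,0)$ and $(0,1,-1)$ are $\frac32$ and $2$, so a Taylor remainder estimate
is needed instead. Neither point affects the truth of the theorem, and neither
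arises in the present proof.

\section{Examples}
Two examples with $n=2$ explain the restrictions concerning the boundary.

\paragraph{The input gain must depend on $\Omega$}
Let $Q_{1\to2}=Q_{2\to1}=1$ and $v=(\frac12,\frac12)$. By~\eqref{eq:log}, the
nominal system satisfies
\[
\dot V=-(x_1-x_2)\log\frac{x_1}{x_2}\le-2\|x-v\|^2
\]
on all of $\Delta_2^\circ$. With $\Delta\A=0$ and $w=(-2,2)$, however,
$\dot V=(1+2x_1)\log(x_2/x_1)$, which is unbounded as $x_1\to0$. No finite $C_2$
makes~\eqref{eq:issdiff} valid on the whole open simplex.

\paragraph{Equilibria can lie on the boundary}
Let $Q_{2\to1}=x_1$, $Q_{1\to2}=3x_1$ and $v=(\frac14,\frac34)$.
Assumptions~\ref{ass:db} and~\ref{ass:conn} hold, and $\dot x_1=x_1(1-4x_1)$.
The vertex $(0,1)$ is an equilibrium, so Proposition~\ref{prop:gas} does not
extend to the closed simplex. Moreover, $V$ tends to $\log\frac43$ at this
vertex and to $\log4$ at $(1,0)$. The closure of a sublevel set of $V$ through
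an interior point can therefore contain a second equilibrium. A proof by
LaSalle's principle has to exclude such points separately, which the function
$U$ does directly.

\section{Conclusion}
Given quadratic entropy dissipation on a set bounded away from the boundary of
the simplex, the local ISS inequality of~\cite{zhang} follows from
$\log s\le s-1$ and the linearity of the vector field in its tensors. The proof
yields explicit constants. Under tensor detailed balance and connectivity, the
same inequality and one summation identity also give the dissipation hypothesis
on compact sets and global asymptotic stability in the open simplex.

\end{document}
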